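\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\proj}{\mathit{Proj}}
\newcommand{\Syn}{\texttt{Syn}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\del}{\mathit{del}}
\newcommand{\tower}{\mathit{tower}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\btr}{\trianglelefteq}

\title{Finite-State Synthesis of Parameterized Asynchronous Shared-Memory Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We solve the finite-state distributed synthesis problem for networks of one leader and an unknown number of identical, anonymous contributors, which run asynchronously and share finitely many finite-valued read/write registers. The task is to find two finite-state programs, one for the leader and one for the contributors, that meet a specification for every number of contributors. A specification is a Boolean combination of $\omega$-regular statements about the local traces of the leader, of some contributor, and of all contributors. It can therefore express liveness under fairness assumptions. It may also constrain the global trace, provided that violations are preserved when contributor actions are repeated.

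We prove that the problem is decidable and TOWER-complete; the lower bound uses constraints on the global trace. For every fixed number $k\geq 2$ of contributors the problem is undecidable, even with one register and only local statements. We also show that programs with a stack realize no more specifications than finite-state programs.

The proofs split the problem into two local games, connected by a subword-closed contract. We search the infinitely many contracts by means of a boundedness game for the leader and a small-contract property for the contributors.
\end{abstract}

\section{Introduction}

We consider the synthesis of \emph{non-atomic networks} \cite{Hague11,EGM13}. Such a network has a distinguished \emph{leader} and any number of \emph{contributors}, all of which run the same code. The processes are scheduled asynchronously. They can read and write a finite shared memory, but they have no identifiers and no locks.

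Durand-Gasselin, Esparza, Ganty, and Majumdar \cite{DEGM15} proved that liveness of these networks is decidable even for pushdown processes, although it is undecidable for a fixed number of such processes. Their explanation is that a crowd of unknown size makes communication unreliable, and so prevents the simulation of powerful machines. They set aside the questions of what the model can compute and which fairness assumptions it should have.

We address the algorithmic form of these questions. Given a task, together with the fairness assumptions under which it must be achieved, is there a protocol that achieves it for any number of contributors? This is a distributed synthesis problem. Every process has private inputs and knows only its own history, and both programs must be constructed. With a fixed number of processes, this setting is a classical source of undecidability \cite{PR90,SF06}.

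We show that parameterization removes the undecidability. It is decidable whether correct finite-state programs exist, and they can be computed when they do. The result holds for any finite number of registers, and for all Boolean combinations of regular statements about the traces of single processes. An example is ``if no process stops, then every request of every contributor is granted.'' Global regular properties are also allowed if their violations are closed under repetition of contributor actions. For this full class of specifications the problem is TOWER-complete. It becomes undecidable if the number of contributors is fixed to some $k\geq2$, or if the closure condition is dropped. Pushdown programs realize the same specifications as finite-state ones. Programs with arbitrary memory realize more, and we do not settle the problem for them.

The main difficulty is that neither process is given, so neither can be abstracted before the other is known. We proceed in three steps. First, we show that everything an erroneous run needs from the contributors can be described by finite words, called \emph{demands}. This remains true for infinite runs and under fairness. A pair of programs is correct exactly when there is a subword-closed \emph{contract} such that contributors meet none of its demands, while every error needs one of them. Second, we decide whether the leader can work with some contract from a given infinite family, by solving a game with counters. A well-quasi-order argument then gives decidability. Third, we show that whether contributors can honor a contract depends only on a part of it of tower size. This gives the upper bound.

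\smallskip\noindent\emph{Related Work.}
The model is due to Hague \cite{Hague11}. The complexity of safety was determined in \cite{EGM13}, and liveness was studied in \cite{DEGM15,FMW17,CMS19}. La Torre, Muscholl, and Walukiewicz \cite{LMW15} used downward closures to decide safety for very general classes of processes. Fortin, Muscholl, and Walukiewicz \cite{FMW17} proved liveness PSPACE-complete for pushdown processes. They also introduced the closure condition on global properties that we use, under the name $\C$-expanding. All these papers verify given programs. Our Lemma~\ref{lem:scenario} builds on the stuttering property of \cite{DEGM15} and on the staggered copies of contributors used in \cite{FMW17}. It adds conditions on the complete trace of every contributor, as fairness requires.

For a fixed number of processes, decidability of distributed synthesis is usually obtained by restricting the architecture or the flow of information \cite{PR90,MW14,BBF26}. Jacobs and Bloem \cite{JB14} study parameterized synthesis, show it undecidable for token rings, and give a semi-decision procedure. Decidable parameterized problems include the control of a population by one central controller \cite{BDGG17}, and safety games for coalitions whose agents have identities and a common view \cite{BBM20}. The closest work we know is that of Mascle \cite{Mascle24}. He synthesizes local controllers for leaderless broadcast networks against safety objectives, and uses subword-closed invariants to reduce the problem to local games. Our contracts follow the same idea. We apply it to two unknown programs, with liveness and fairness. The general tools that we borrow are credited where they are used.

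\section{Formal Model: Open Non-Atomic Networks}
\label{sec:model}

Following \cite{DEGM15}, we describe each component by its language of traces. Since a process may stop, we allow both finite and infinite traces.

\subsection{Languages and programs}

Let $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$. We write $x\sub y$ if $x$ is a (scattered) subword of $y$. A language $L\subseteq\Sigma^\infty$ is \emph{regular} if $L\cap\Sigma^*$ is accepted by a finite automaton and $L\cap\Sigma^\omega$ by a B\"uchi automaton. It is \emph{context-free} if the same holds with pushdown automata. We use the following standard facts.
\begin{itemize}
\item Regular languages are closed under Boolean operations, concatenation, projections, and inverse projections. These constructions take elementary time.
\item Context-free languages are closed under intersection with regular languages, inverse projections, and left quotients by finite words. Their emptiness is decidable, and a non-empty one contains a finite or ultimately periodic word \cite{CG77}.
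\item Turn-based games on finite graphs with $\omega$-regular winning conditions are determined. The winner has a finite-memory winning strategy, computable in elementary time \cite{BL69}.
\end{itemize}

An \emph{interface} consists of a finite alphabet of \emph{actions} and a non-empty set of \emph{commands}. Each command is a non-empty set of actions. The process chooses a command, and the rest of the world determines which of its actions occurs. Thus an output or a write is a singleton, while an input or a read has one action for each possible answer.

A \emph{program} is a function $P$ from finite sequences of actions to commands. Its \emph{traces} are the finite and infinite words $a_1a_2\cdots$ such that $a_i\in P(a_1\cdots a_{i-1})$ for every position $i$. We identify a program with its language of traces. A program is \emph{finite-state} if it is computed by a deterministic finite automaton with a command attached to each state. We call it a \emph{pushdown} program if its language is context-free. This covers finite-state programs and programs computed by deterministic pushdown machines. By \cite{BL69}, we can decide in elementary time whether some program is disjoint from a given regular language, and if so compute a finite-state one.

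\subsection{Networks}

Fix interfaces for the leader and the contributors, with disjoint alphabets $\Sigma_\D$ and $\Sigma_\C$. Let $\Sigma=\Sigma_\D\cup\Sigma_\C$, and let $\proj_\D$ and $\proj_\C$ be the projections onto the two alphabets.

A \emph{stuttering} of $s\in\Sigma^\infty$ replaces each occurrence of a contributor action by a finite, positive number of consecutive copies of it. A language is \emph{stutter-closed} if it contains all stutterings of its words. A \emph{store} is a stutter-closed regular language $\St\subseteq\Sigma^\infty$.

\begin{example}
Take finitely many registers with finite domains and given initial values. Let $\St$ consist of the words in which every read returns the current value of its register, with no constraint on inputs and outputs. Repeating a read or a write does not change the memory, so $\St$ is a store. The model of \cite{DEGM15} has one register, which cannot be read before the first write. This is a store as well.
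\end{example}

\begin{definition}
Let $\D\subseteq\Sigma_\D^\infty$, $\C\subseteq\Sigma_\C^\infty$, and $k\geq1$. A \emph{run} of $(\D,\C)$ with $k$ contributors is a tuple $(s,v_1,\ldots,v_k)$ such that $s\in\St$, $\proj_\D(s)\in\D$, all $v_i$ belong to $\C$, and the positions of $\proj_\C(s)$ can be partitioned into $k$ possibly empty sets that spell $v_1,\ldots,v_k$.
\end{definition}

\subsection{The Synthesis Problem}

We give specifications by listing the runs that they forbid.

\begin{definition}
An \emph{error pattern} is a tuple $E=(R,K,K_1,\ldots,K_m)$ with $m\geq1$, where $R\subseteq\Sigma^\infty$ is regular and stutter-closed, and $K,K_1,\ldots,K_m\subseteq\Sigma_\C^\infty$ are regular. A run $(s,v_1,\ldots,v_k)$ \emph{matches} $E$ if $s\in R$, every $v_i$ belongs to $K$, and every $K_j$ contains some $v_i$.

A \emph{specification} is a finite set of error patterns. The pair $(\D,\C)$ is \emph{correct} if no run, with any number of contributors, matches a pattern of the specification.
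\end{definition}

A specification is \emph{local} if membership in each $R$ depends only on $\proj_\D(s)$. Consider any Boolean combination of the statements ``the trace of the leader is in $L$,'' ``some contributor trace is in $L$,'' and ``all contributor traces are in $L$,'' for regular languages $L$. Putting its negation in disjunctive normal form gives a local specification.

\begin{example}
The property ``if no process stops, then every request of every contributor is granted'' needs one pattern. Let $R$ consist of the words with infinitely many leader actions, let $K=\Sigma_\C^\omega$, and let $K_1$ consist of the traces with a request that is not followed by a grant. A stronger fairness assumption on each contributor corresponds to a smaller $K$. Taking $K=\Sigma_\C^\infty$, and keeping only infinite traces in $K_1$, asks that the other contributors be allowed to crash.
\end{example}

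The problem $\Syn$ is the following.
\begin{description}
\item[Given:] two interfaces, a store, and a specification, with all languages given by automata.
\item[Decide:] Is there a correct pair of finite-state programs?
\end{description}

Let $\tower(0)=1$ and $\tower(n+1)=2^{\tower(n)}$. The class TOWER contains the problems solvable in time $\tower(e(n))$ for some elementary function $e$. Hardness refers to elementary reductions \cite{Schmitz16}. Section~\ref{sec:dec} proves that $\Syn$ is decidable, and Section~\ref{sec:tower} that it is TOWER-complete. Section~\ref{sec:undec} examines the assumptions.

\section{$\Syn$ is decidable}
\label{sec:dec}

Fix an instance of $\Syn$. Section~\ref{sub:scen} describes erroneous runs without referring to the number of contributors. Section~\ref{sub:contracts} uses this description to separate the two programs by a contract. Section~\ref{sub:leader} solves the problem of the leader for infinite families of contracts, and Section~\ref{sub:basis} gives the algorithm.

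\subsection{Scenarios and demands}
\label{sub:scen}

Let $\Inf(a)$ be the set of contributor words with infinitely many occurrences of $a$. A \emph{tag} is a triple $t=(b,X,H)$, where $b\in\Sigma_\C\cup\{\varepsilon\}$, $X\subseteq\Sigma_\C$, and $H$ is one of the languages $K$, $K\cap K_j$, and $K\cap\Inf(a)$, for a pattern of the specification and an action $a\in\Sigma_\C$. We treat the finitely many tags as new letters. Let $\Gamma$ consist of $\Sigma_\C$ and the tags.

A \emph{demand} is a word $x\,t\,y$, where $x,y\in\Sigma_\C^*$ and $t=(b,X,H)$ is a tag. A trace $v$ \emph{meets} this demand if
\[
v\in H\quad\text{and}\quad v=x'\,b\,y'\,z\quad\text{for some } x'\sub x,\ y'\sub y,\ z\in X^\infty .
\]
A language meets a demand if one of its traces does. Intuitively, the demand asks for a contributor that executes $b$, using a part of $x$ before it, and a part of $y$ followed by actions of $X$ after it.

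For $X\subseteq\Sigma_\C$, let $W_X$ be the set of words of $\Sigma^\infty$ in which each action of $X$ occurs infinitely often and no other contributor action occurs.

\begin{definition}
A \emph{scenario} is a tuple $(E,X,u,w)$, where $E=(R,K,K_1,\ldots,K_m)$ is a pattern of the specification, $u\in\Sigma^*$, $w\in W_X$, and $uw\in\St\cap R$. It is a scenario \emph{of $\D$} if $\proj_\D(uw)\in\D$. With $x=\proj_\C(u)$, its demands are:
\begin{description}
\item[(D1)] $x_1\,(a,X,K)\,x_2$, for every factorization $x=x_1ax_2$ with $a\in\Sigma_\C$;
\item[(D2)] $x\,(a,X,K\cap\Inf(a))$, for every $a\in X$;
\item[(D3)] $x\,(\varepsilon,X,K\cap K_j)$, for $1\leq j\leq m$.
\end{description}
\end{definition}

The demands of a scenario are finite in number, and they do not depend on $w$.

\begin{lemma}[Scenario Lemma]\label{lem:scenario}
Let $\D$ and $\C$ be context-free. Then $(\D,\C)$ is incorrect iff $\C$ meets all demands of some scenario of $\D$.
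\end{lemma}

\begin{proof}
($\Rightarrow$) Let $(s,v_1,\ldots,v_k)$ match $E$. Let $X$ be the set of contributor actions that occur infinitely often in $s$. Since $k$ is finite, for each $a\in X$ some contributor $i_a$ executes $a$ infinitely often. Write $s=u_1u_2w$ so that all occurrences of contributor actions outside $X$ lie in $u_1$, and each $i_a$ executes $a$ within $u_2$. Then $(E,X,u_1u_2,w)$ is a scenario of $\D$. A demand (D1) is met by the contributor that executes the selected occurrence of $a$. The demand (D2) for $a$ is met by $v_{i_a}$, split at an occurrence of $a$ in $u_2$. The demand (D3) for $j$ is met by any $v_i\in K_j$.

($\Leftarrow$) Let $\C$ meet all demands of the scenario $(E,X,u,w)$ of $\D$. The words $w'$ such that $(E,X,u,w')$ is a scenario of $\D$ form a non-empty context-free language. So we may assume that $w$ is finite or has the form $w_1w_2^\omega$. Let $s=uw$. A \emph{placement} is a set of positions of $s$ that spells a word of $\C\cap K$.

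Every word of $X^\infty$ is a subword of every suffix of $w$. Hence every position of $s$ carrying a contributor action lies in a placement. This follows from (D1) for positions in $u$, and from (D2) for positions in $w$. In the same way, (D3) gives for each $j$ a placement that spells a word of $K_j$.

We claim that, for each $a\in X$, finitely many placements cover all but finitely many occurrences of $a$. The traces of $\C$ that meet the demand (D2) for $a$ form a non-empty context-free language of infinite words. So one of them is ultimately periodic. We can write it as $x'z_1z_2^\omega$, where $x'\sub\proj_\C(u)$, the words $z_1,z_2$ are over $X$, and $z_2$ begins with $a$. Every action of $X$ occurs in $w_2$. Choose an offset $0\leq d<|z_2|$ and a position $p$ of $w_2$ that carries $a$. Place $x'$ in $u$, and place $z_1$ in the first $|z_1|$ copies of $w_2$. Skip $d$ copies. Then place $z_2^\omega$ with one letter in each further copy, always using $p$ for the first letter of $z_2$. As $d$ and $p$ vary, these placements cover all occurrences of $a$ after the first $|z_1|$ copies of $w_2$. This proves the claim.

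So there is a finite list of placements that covers every contributor position of $s$ and includes, for each $j$, a placement spelling a word of $K_j$. Take one contributor for each placement in the list. Replace each contributor position by one copy for every placement that contains it. The result is a stuttering of $s$. It therefore belongs to $\St\cap R$, and has the same leader trace as $s$. We have obtained a run that matches $E$.\qed
\end{proof}

\subsection{Contracts}
\label{sub:contracts}

An \emph{atom} is either a letter $c\in\Gamma$, with $\sem{c}=\{c,\varepsilon\}$, or a set $B\subseteq\Gamma$, with $\sem{B}=B^*$. Let $\At$ be the set of atoms. For $p\in\At^*$, let $\sem p$ be the concatenation of the languages of its atoms. A \emph{contract} is a finite set $F\subseteq\At^*$, and $\sem F=\bigcup_{p\in F}\sem p$. The languages $\sem F$ are exactly the subword-closed subsets of $\Gamma^*$ \cite{ACBJ04}. Every atom matches $\varepsilon$, so $p\sub p'$ implies $\sem p\subseteq\sem{p'}$.

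\begin{definition}
A language $\C$ \emph{honors} $F$ if it meets no demand in $\sem F$. A language $\D$ is \emph{safe under} $F$ if every scenario of $\D$ has a demand in $\sem F$.
\end{definition}

Enlarging $\sem F$ helps the leader and constrains the contributors.

\begin{lemma}[Contract Lemma]\label{lem:contract}
Let $\D$ and $\C$ be context-free. Then $(\D,\C)$ is correct iff there is a contract $F$ such that $\C$ honors $F$ and $\D$ is safe under $F$.
\end{lemma}

\begin{proof}
If $F$ exists, then every scenario of $\D$ has a demand that $\C$ does not meet, and Lemma~\ref{lem:scenario} gives correctness.

Conversely, let $I$ be the set of demands that $\C$ does not meet. Choose $F$ so that $\sem F$ is the set of subwords of words of $I$. By Lemma~\ref{lem:scenario}, $\D$ is safe under $F$. Suppose that a demand $d$ is a subword of some $d'\in I$. Each of them contains exactly one tag, so $d=xty$ and $d'=x'ty'$ with $x\sub x'$ and $y\sub y'$. A trace meeting $d$ would also meet $d'$. Hence $d\in I$, and $\C$ honors $F$.\qed
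\end{proof}

For a fixed contract, each side is an ordinary synthesis problem.

\begin{lemma}\label{lem:regular}
Given $F$, one can compute in elementary time regular languages $\Bad_\C(F)$ and $\Bad_\D(F)$ such that $\C$ honors $F$ iff $\C\cap\Bad_\C(F)=\emptyset$, and $\D$ is safe under $F$ iff $\D\cap\Bad_\D(F)=\emptyset$.
\end{lemma}

\begin{proof}
Since $\sem F$ is subword-closed, we can take for $\Bad_\C(F)$ the union, over all tags $t=(b,X,H)$, of the languages
\[
H\cap\big(\{xby\mid x,y\in\Sigma_\C^*,\ xty\in\sem F\}\cdot X^\infty\big).
\]
Now fix $E$ and $X$. A finite automaton reading $u$ can guess one of the demands (D1)--(D3) and check that it lies in $\sem F$. So the set $V_{E,X}$ of words $u$ with no demand in $\sem F$ is regular. Take for $\Bad_\D(F)$ the union of the languages $\proj_\D(\St\cap R\cap V_{E,X}W_X)$.\qed
\end{proof}

\subsection{The boundedness game of the leader}
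\label{sub:leader}

Enumerating contracts gives a semi-decision procedure. To make it terminate, we must be able to discard infinitely many contracts at once. This leads to boundedness questions. For instance, for each $n$ there may be a contributor program that tolerates $n$ disturbances, while no program tolerates arbitrarily many. We then need to know whether the leader can keep the number of disturbances uniformly bounded.

\begin{lemma}[Leader Lemma]\label{lem:leader}
Given a regular, subword-closed set $J\subseteq\At^*$, one can decide in elementary time whether some leader program is safe under some contract $F\subseteq J$.
\end{lemma}

The proof uses regular cost functions. A \emph{B-automaton} $\mathcal B$ is a nondeterministic automaton on finite words with counters, which start at $0$. A transition increments, resets, or keeps each counter. The \emph{value} of a run is the largest value taken by a counter. We write $\mathcal B(u)$ for the least value of an accepting run on $u$, or $\infty$ if there is none. The following statement combines closure under sup-projection with history-determinization.

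\begin{theorem}[Colcombet \cite{Col09}; see also \cite{Col13,CF16}]\label{th:cost}
Let $\mathcal B$ be a B-automaton, let $h$ be a surjective letter-to-letter morphism, and let $f(y)=\max\{\mathcal B(u)\mid h(u)=y\}$. One can compute in elementary time a B-automaton $\mathcal H$ with these properties.
\begin{description}
\item[(i)] For every $m$ there is $n$ such that $\mathcal H(y)\leq m$ implies $f(y)\leq n$.
\item[(ii)] For every $n$ there are $m$ and a strategy that builds a run of $\mathcal H$ letter by letter, without seeing future letters, such that the run on any $y$ with $f(y)\leq n$ is accepting and has value at most $m$.
\end{description}
\end{theorem}

We also use the observation that, in a finite game, a bound on counters can be replaced by an $\omega$-regular condition; see \cite{CL10,Boj15}.

\begin{proof}[of Lemma~\ref{lem:leader}]
Let $J_n$ be the set of words of $J$ of length at most $n$. We must decide whether some program is safe under some $J_n$. The \emph{cost} of a demand is the least $n$ such that it lies in $\sem{J_n}$, or $\infty$ if there is no such $n$.

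For each pattern $E$ fix an automaton for $\St\cap R$, with final states for finite words and B\"uchi states for infinite ones. An \emph{index} is a triple $e=(E,X,q)$, where $X\subseteq\Sigma_\C$ and $q$ is a state of this automaton. Let $U_e$ be the set of words that lead from an initial state to $q$. Let $Z_e$ be the set of all $\proj_\D(w)$ such that $w\in W_X$ is accepted from $q$. Let $g_e(u)$ be the least cost of a demand determined by $E,X,u$ if $u\in U_e$, and let $g_e(u)=0$ otherwise. Then $\D$ is safe under $J_n$ iff
\begin{equation}\label{eq:safe}
g_e(u)\leq n\quad\text{for all $e$, $u$, and $z\in Z_e$ such that }\proj_\D(u)\,z\in\D .
\end{equation}

\noindent\emph{Hiding the contributors.}
Let $\Box$ be a new letter, and let $\del$ erase it. Let $h$ map contributor actions to $\Box$, and fix $\Box$ and all leader actions. For $y\in(\Sigma_\D\cup\{\Box\})^*$ define
\[
f_e(y)=\max\{g_e(\del(\tilde u))\mid \tilde u\in(\Sigma\cup\{\Box\})^*,\ h(\tilde u)=y\}.
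\]
Since $J$ is subword-closed, atoms that match $\varepsilon$ can be dropped. So the cost of a demand is the least number of non-empty factors into which it can be split, such that atoms matching the factors form a word of $J$. An automaton reading $\tilde u$ can guess a demand and such a factorization, check membership in $J$, and count the factors. A tag at the end of a demand (D2) or (D3) is handled by the acceptance condition, which may lower the count by one. We add a component without counters that accepts when $\del(\tilde u)\notin U_e$. This B-automaton computes $g_e\circ\del$ up to an error of one, which does not affect (i) and (ii). So Theorem~\ref{th:cost} gives an automaton $\mathcal H_e$ for $f_e$. We add to it a rejecting sink, which can be entered from any state on any letter and never changes a counter.

\smallskip\noindent\emph{The game.}
Leader first chooses an initial state of each $\mathcal H_e$. In each round, Opponent either produces the letter $\Box$, or asks Leader for a command and produces an action of that command. Leader then extends the run of each $\mathcal H_e$ by a transition on the letter produced. Let $y$ be the infinite word produced. Leader wins if both of the following hold.
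\begin{description}
\item[(W1)] For every $e$ and every factorization $y=y_1y_2$ with $y_1$ finite and $\del(y_2)\in Z_e$, the run of $\mathcal H_e$ is in an accepting state after $y_1$.
\item[(W2)] Every counter that is incremented infinitely often is reset infinitely often.
\end{description}
This is an $\omega$-regular game of elementary size. We show that Leader wins it iff some program is safe under some $J_n$.

Let $\D$ be safe under $J_n$. Apply (ii) to $n$, and let $m$ be a bound that works for all $e$. Leader chooses commands as $\D$ does, ignoring $\Box$. She follows the strategy of each $\mathcal H_e$, except that she enters the sink if the strategy is stuck or a counter would exceed $m$. This ensures (W2). If $y=y_1y_2$ with $\del(y_2)\in Z_e$, then $f_e(y_1)\leq n$ by \eqref{eq:safe}. So the strategy builds an accepting run of value at most $m$ on $y_1$, and Leader has not abandoned it. This gives (W1).

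Conversely, let $\sigma$ be a finite-memory winning strategy for Leader. In plays consistent with $\sigma$, counters are bounded by the number $m$ of pairs of a game position and a memory state. Otherwise Opponent could repeat forever a cycle that increments a counter and does not reset it. Apply (i) to $m$, and let $n$ be a bound that works for all $e$. As in Lemma~\ref{lem:regular}, each language $\{u\mid g_e(u)>n\}$ is regular. Let $M$ bound the numbers of states of automata for these languages. Define a program $\D$ that, after the trace $a_1\cdots a_r$, chooses the command that $\sigma$ chooses after
\[
y_1=\Box^Ma_1\Box^Ma_2\cdots\Box^Ma_r\Box^M .
\]
Suppose that $e,u,z$ violate \eqref{eq:safe}, with $\proj_\D(u)=a_1\cdots a_r$. By removing loops, we may assume that $u$ has no more than $M$ consecutive contributor actions. Padding $u$ with $\Box$ then gives a word whose image under $h$ is $y_1$. So $f_e(y_1)>n$. Obtain $y_2$ from $z$ by inserting $\Box^M$ after each letter, and appending $\Box^\omega$ if $z$ is finite. The word $y_1y_2$ is produced by a play consistent with $\sigma$. By (W1) we get $\mathcal H_e(y_1)\leq m$, and so $f_e(y_1)\leq n$, a contradiction.\qed
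\end{proof}

\subsection{Finitely many leaders suffice}
\label{sub:basis}

We now compute a finite set of leaders that is sufficient for all contributors. The procedure is in the style of Valk and Jantzen \cite{VJ85}.

\begin{theorem}\label{th:basis}
One can compute contracts $F_1,\ldots,F_r$ and finite-state leader programs $\D_1,\ldots,\D_r$, with $r\geq0$, such that for every context-free $\C$:
\begin{description}
\item[(a)] if $\C$ honors $F_i$, then $(\D_i,\C)$ is correct;
\item[(b)] if $(\D,\C)$ is correct for some pushdown program $\D$, then $\C$ honors some $F_i$.
\end{description}
\end{theorem}

\begin{proof}
Write $F\preceq F'$ if every word of $F$ is a subword of a word of $F'$. This implies $\sem F\subseteq\sem{F'}$. Two applications of Higman's lemma \cite{Higman52} show that $\preceq$ is a well-quasi-order on contracts.

Start with an empty list. Given the list $F_1,\ldots,F_r$, consider each tuple $(p_1,\ldots,p_r)\in F_1\times\cdots\times F_r$, and apply Lemma~\ref{lem:leader} to
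\[
J=\{p\in\At^*\mid p_i\not\sub p\text{ for all }i\}.
\]
If all answers are negative, stop. Otherwise use Lemma~\ref{lem:regular} to search, in a set $J$ with a positive answer, for a contract $F_{r+1}\subseteq J$ and a finite-state program $\D_{r+1}$ that is safe under it. Then repeat. We have $F_i\not\preceq F_{r+1}$ for all $i\leq r$, so the procedure terminates.

Part (a) follows from Lemma~\ref{lem:contract}. For (b), the same lemma gives a contract $F$ that $\C$ honors and under which $\D$ is safe. Suppose that $F_i\not\preceq F$ for every $i$. Then each $F_i$ contains a word $p_i$ that is a subword of no word of $F$. The set $J$ of this tuple includes $F$, so the procedure would not have stopped. Hence $F_i\preceq F$ for some $i$, and $\C$ honors $F_i$.\qed
\end{proof}

\begin{theorem}\label{th:dec}
$\Syn$ is decidable, and a correct pair of finite-state programs can be computed whenever one exists. If some pair of pushdown programs is correct, then so is some pair of finite-state programs.
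\end{theorem}

\begin{proof}
For each $i$, decide whether some contributor program is disjoint from $\Bad_\C(F_i)$. If so, compute a finite-state one. By (a), it is correct together with $\D_i$. If all tests fail, then by (b) no pair of pushdown programs is correct.\qed
\end{proof}

Theorem~\ref{th:basis} also applies when the contributor is a given nondeterministic pushdown machine, as in \cite{DEGM15}. It has a correct finite-state leader iff its language is disjoint from some $\Bad_\C(F_i)$, which is decidable.

\section{$\Syn$ is TOWER-complete}
\label{sec:tower}

The termination argument of Theorem~\ref{th:basis} gives no useful complexity bound. Section~\ref{sub:upper} replaces it by a property of the contributors. Section~\ref{sub:lower} proves the matching lower bound.

\subsection{The Short Contracts Lemma}
\label{sub:upper}

Let $F{\restriction}N$ be the set of subwords of length at most $N$ of words of $F$. We have $\sem{F{\restriction}N}\subseteq\sem F$, so a program that honors $F$ also honors $F{\restriction}N$. The converse holds for large $N$ if we may change the program.

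\begin{lemma}[Short Contracts Lemma]\label{lem:short}
From an instance of size $n$ one can compute a number $N\leq\tower(e(n))$, where $e$ is a fixed elementary function, such that for every contract $F$: if some contributor program honors $F{\restriction}N$, then some contributor program honors $F$.
\end{lemma}

The proof is in the Appendix. It transforms a strategy of an opponent who forces the contributor to meet a demand in $\sem F$. By induction on the size of a set $B$ of transitions, the opponent still wins if every long stretch of the play over $B$ is treated as though it were arbitrarily long. One atom then matches the middle of such a stretch, and $N$ atoms match the whole demand.

\begin{theorem}\label{th:upper}
$\Syn$ is in TOWER.
\end{theorem}

\begin{proof}
For each set $G$ of words of $\At^*$ of length at most $N$, let $J_G$ be the set of all $p\in\At^*$ whose subwords of length at most $N$ all lie in $G$. This set is regular and subword-closed. The algorithm accepts if, for some $G$,
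\begin{enumerate}
\item some contributor program honors $G$, and
\item some leader program is safe under some contract $F\subseteq J_G$.
\end{enumerate}
By Lemmas~\ref{lem:regular} and~\ref{lem:leader}, its running time is elementary in $N$ and the size of the instance.

Suppose that $(\D,\C)$ is a solution. Take $F$ from Lemma~\ref{lem:contract} and let $G=F{\restriction}N$. Then $\C$ honors $G$ and $F\subseteq J_G$, so the algorithm accepts. Conversely, suppose that it accepts with $G$ and $F$. Since $F{\restriction}N\subseteq G$, Lemma~\ref{lem:short} gives a program that honors $F$. By Lemma~\ref{lem:regular}, this program and the leader can both be chosen finite-state. By Lemma~\ref{lem:contract}, they form a correct pair.\qed
\end{proof}

\subsection{The lower bound}
\label{sub:lower}

\begin{theorem}\label{th:lower}
$\Syn$ is TOWER-hard, and hence TOWER-complete.
\end{theorem}

We use nested counters in the manner of Stockmeyer \cite{Stockmeyer74}. The leader must print a tiling whose columns are numbered. The specification cannot compare two numbers, so it shows them to the contributors, who may complain if they are not consecutive. A contributor may miss some letters, but it can then complain about the damaged number. Further patterns forbid complaints about adjacent numbers in the word of the leader.

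\smallskip\noindent\emph{Tilings.}
Let $e_0=2$ and $e_{\ell+1}=2^{e_\ell}-1$, so that $e_\ell>\tower(\ell)$. We are given $n$ in unary, a set of tiles, horizontal and vertical compatibility relations, and the tiles allowed on each border. We ask whether some rectangle of width $e_{n+1}$ can be tiled. The usual encoding of space-bounded Turing machines shows that this problem is TOWER-hard.

\smallskip\noindent\emph{Numerals.}
Let $\Lambda$ consist of the bits $0,1$, the tiles, a separator $\#$, and brackets $[_{\ell,f}$ and $]_\ell$ for $0\leq\ell\leq n$ and $f\in\{0,1\}$. We call $f$ the \emph{flag}. A \emph{shape} of level $0$ is a word $[_{0,f}\,d_1d_2\,]_0$, where $d_1,d_2$ are bits. A shape of level $\ell+1$ is a word
\[
[_{\ell+1,f}\ \alpha_0\,d_1\,\alpha_1\cdots d_m\,\alpha_m\ ]_{\ell+1},
\]
where the $d_i$ are bits and $\alpha_i$ is a shape of level $\ell$ with flag $i\bmod2$. The $d_i$ are the \emph{digits} of the shape. We require that all digits of $\alpha_0$ be $0$, and that $\alpha_m$ be the only $\alpha_i$ whose digits are all $1$. A \emph{row} is a word $\alpha_0d_1\alpha_1\cdots d_m\alpha_m\#$ whose digits $d_i$ are tiles, and whose $\alpha_i$ are shapes of level $n$ subject to the same conditions.

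The \emph{value} of a shape is the number written by its digits, least significant first. Every shape of level $0$ is a \emph{numeral}. A shape of higher level is a numeral if each $\alpha_i$ is a numeral of value $i$. Numerals of level $\ell$ have $e_\ell$ digits, all have the same length, and are determined by their value and flag.

A \emph{pair} of level $\ell$ is a word $\alpha d\alpha'$, where $\alpha,\alpha'$ are shapes of level $\ell$ with different flags, and $d$ is a bit or a tile. Its first letter occurs only once in it. The pair is \emph{valid} if $\alpha,\alpha'$ are numerals and the value of $\alpha'$ is that of $\alpha$ plus one. A shape is a numeral iff all pairs occurring as factors of it are valid.

The two shapes of a pair of positive level are called \emph{neighbors}, and so are two consecutive rows. Let $d$ and $d'$ be occurrences of digits in neighbors $c$ and $c'$. For rows, they \emph{clash} if they are not vertically compatible. For shapes, they clash if $d'$ differs from the bit that replaces $d$ when $c$ is incremented. The two digits need not have the same index. Shapes, rows, pairs, and clashes are recognized by automata of elementary size.

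Let $Y$ be the regular set of non-empty sequences of rows that satisfy the horizontal and border constraints, and in which all pairs of level $0$ are valid.

\smallskip\noindent\emph{The instance.}
The store is $\Sigma^\infty$. The leader has a singleton command for each letter of $\Lambda\cup\{\dashv\}$. A contributor has a command \emph{listen}, which consists of an end marker $\$$ and an \emph{echo} $\bar a$ of each $a\in\Lambda$. For each opening bracket $\gamma$ it also has a singleton command $!\gamma$, called a \emph{complaint}. The following are the error patterns. Components that are not mentioned are unrestricted.
\begin{description}
\item[(P0)] The trace of the leader is infinite and is not in $Y{\dashv}^\omega$.
\item[(P1)] Some contributor has a trace $\bar x\,!\gamma$, where $x\in\Lambda^*$ does not end with a pair whose first letter is $\gamma$.
\item[(P2)] (One pattern for each $\gamma$.) All contributor traces lie in $\bar\Lambda^*\,!\gamma$, and the global trace lies in
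\[
\Sigma^*\ \gamma\,\bar\gamma^{+}\ a_2\,\bar a_2^{*}\cdots a_r\,\bar a_r^{*}\ (!\gamma)^{+}
\]
for some pair $\gamma a_2\cdots a_r$.
\item[(P3)] (One pattern for each $\ell\leq n$.) The global trace is finite. The trace of the leader contains neighbors $c,c'$, built from shapes of level $\ell$, with clashing digits $d,d'$. Let $\alpha$ be the shape of level $\ell$ just before $d$, and $\alpha'$ the one just after $d'$. The only contributor actions are echoes of the letters of these occurrences of $\alpha d$ and $\alpha'$, in any number directly after each letter, and any number of $\$$ at the end. Some contributor has a trace $\bar\pi\$$, where $\pi$ is a pair of level $\ell$.
\end{description}
All conditions on the global trace are stutter-closed, and the instance can be built in elementary time.

\begin{proof}[of Theorem~\ref{th:lower}]
\emph{From a tiling to programs.} The leader prints the encoding $y$ of the tiling, using numerals throughout, and then prints $\dashv$ forever. All pairs in $y$ are valid. The contributor listens until the word it has heard ends with an invalid pair. It then complains with the first letter of that pair. Both programs are finite-state, and they avoid (P0) and (P1).

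Suppose that a run matches (P2) with the pair $\pi$. This pair is a factor of $y$, so it is valid. Take a contributor that echoes the displayed $\gamma$. Its complaint concerns an invalid pair $\pi'$ with first letter $\gamma$. Since $\gamma$ occurs only once in each of $\pi$ and $\pi'$, the pair $\pi'$ begins at that echo, and $\pi'\sub\pi$. The contributor did not complain earlier, so all pairs inside the two shapes of $\pi'$ are valid. These shapes are therefore numerals. Hence $|\pi'|=|\pi|$ and $\pi'=\pi$, a contradiction.

Suppose that a run matches (P3). The contributor with trace $\bar\pi\$$ kept listening after $\pi$, so $\pi$ is valid. It is a subword of $\alpha d\alpha'$ and has the same length, so the two words are equal. Thus $d$ and $d'$ have the same index. But in $y$, digits of neighbors with the same index do not clash.

\smallskip\noindent\emph{From programs to a tiling.}
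Let $(\D,\C)$ be correct. The leader has a single infinite trace. By (P0) it is $y{\dashv}^\omega$ for some $y\in Y$.

We claim that $\C$ never complains after hearing exactly a factor $x$ of $y$. Suppose that $\bar x\,!\gamma\in\C$. By (P1), $x=x'\pi$ for a pair $\pi$ with first letter $\gamma$. Let a single contributor hear $x'$, and let the leader print $y$ up to an occurrence of $\pi$. Then let the contributor echo $\pi$ as it is printed, and complain. This run matches (P2), which proves the claim. It follows that $\bar x\$\in\C$ for every factor $x$ of $y$.

We show by induction on the level that all pairs in $y$ are valid. For level $0$ this holds because $y\in Y$. Assume it for level $\ell$, and let $c,c'$ be neighbors built from shapes of level $\ell$. Both contain the same sequence $\alpha_0,\ldots,\alpha_m$ of numerals, where $m=e_{\ell+1}$. Suppose that their digits $d_i$ and $d_i'$ clash. Let a single contributor echo $\alpha_{i-1}d_i$ from $c$ and $\alpha_i$ from $c'$. The word $\alpha_{i-1}d_i\alpha_i$ is a factor of $y$, so the contributor can hear it followed by $\$$. This run matches (P3), a contradiction. So no digits with the same index clash.

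If $\ell<n$, then the digits of $c$ are not all $1$, since $c$ is not the last shape in the enclosing shape or row. Hence the value of $c'$ is that of $c$ plus one, which completes the induction. If $\ell=n$, the same argument shows that consecutive rows are vertically compatible. All rows have width $e_{n+1}$, so $y$ encodes a tiling.\qed
\end{proof}

\section{Synthesis is undecidable without parameterization}
\label{sec:undec}

Lemma~\ref{lem:scenario} adds contributors to a run and repeats their actions. Decidability is lost if either operation is ruled out. The proof is in the Appendix.

\begin{theorem}\label{th:undec}
The existence of a correct pair of finite-state programs is undecidable in each of the following variants of $\Syn$.
\begin{description}
\item[(a)] Only runs with exactly $k$ contributors are considered, for any fixed $k\geq2$. This holds for one register and local specifications.
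\item[(b)] The regular languages $R$ of the patterns need not be stutter-closed.
\end{description}
\end{theorem}

The bound on memory also matters. By Theorem~\ref{th:dec} a stack does not help, but arbitrary memory can.

\begin{example}
The store is $\Sigma^\infty$. The leader outputs $a$ or $b$, and contributors have the single command $\{\bar a,\bar b\}$. One pattern forbids infinite leader traces with finitely many $b$. A second pattern has $R=(a\bar a^++b\bar b^+)^\omega$, and its language $K$ consists of the traces without the factor $\bar a\bar a$. With $k$ contributors, an infinite leader trace can match the second pattern iff it has no factor $a^{k+1}$. So every finite-state leader is incorrect, while the leader that prints $aba^2ba^3b\cdots$ is correct.
\end{example}

We leave open whether synthesis is decidable for programs with arbitrary memory. We also do not know the exact complexity of $\Syn$ for local specifications over registers. Theorem~\ref{th:upper} covers this case, but the reduction of Theorem~\ref{th:lower} uses global patterns.

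\section{Appendix}

\subsection{Proofs of Section~\ref{sec:tower}}

We prove Lemma~\ref{lem:short}. Take a complete deterministic automaton $\mathcal M$ over $\Sigma_\C$ with the following property. For each language $H$ occurring in a tag, membership of a finite word in $H$ depends only on the state reached, and membership of an infinite word depends only on the set of transitions used infinitely often. A product of deterministic finite and Muller automata has this property, and has elementary size. Let $\Delta$ be its set of transitions, and let $\kappa=|\Delta|$. Define
\[
s_0=0,\qquad c_j=(\kappa+2^\kappa+1)^{s_{j-1}+1},\qquad s_j=(c_j+2)(s_{j-1}+1),\qquad N=s_\kappa+1 .
\]
Then $N\leq\tower(O(\kappa))$, as required.

We identify a contributor trace with its path in $\mathcal M$, which is a word over $\Delta$. We also use words over $\Delta$ that are not paths. When a word over $\Delta$ is compared with actions or atoms, each transition stands for its label.

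Fix a contract $F$, and an integer $P\geq1$ larger than the length of every word of $F$.

\paragraph{Good words.}
Let $t=(b,X,H)$ be a tag. A \emph{mark} of a finite word $v$ is a factorization $v=v'bv''$ such that $v'tv''\in\sem F\,X^*$. So a mark selects a letter of $v$, or a cut of $v$ if $b=\varepsilon$. We call $v$ \emph{$t$-good} if it has a mark. The language $\sem F\,X^*$ is subword-closed, so a mark remains a mark when letters on either side are deleted.

A finite trace meets a demand in $\sem F$ with tag $t$ iff it lies in $H$ and is $t$-good. An infinite trace does so iff it lies in $H$, almost all its letters lie in $X$, and almost all its prefixes are $t$-good. Here ``almost all'' means all but finitely many.

Write $u\btr u'$ if, for every tag $t$ and finite word $z$, the word $uz$ is $t$-good whenever $u'z$ is. This is a preorder, and it is preserved by appending the same word on both sides. Its equivalence has finitely many classes, because the $t$-good words form a regular language.

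\begin{lemma}\label{lem:marks}
Let $y,y'\in\Delta^*$ both have $B$ as their set of letters. Let $\lambda,w\in B^*$ and $u\in\Delta^*$.
\begin{description}
\item[(a)] $uy\btr uywy$.
\item[(b)] If $w=w'w''$ with $\lambda y'\sub w'$ and $y\lambda\sub w''$, then $uy\lambda y'\btr uywy'$.
\end{description}
\end{lemma}

\begin{proof}
(a) Consider a mark of $uywyz$. If it is outside $w$, delete $w$ and a copy of $y$ that does not contain the mark. If it is inside $w$, then $uy$ lies to its left and $yz$ to its right. So any occurrence of the marked letter in $y$ is a mark of $uyz$. If the mark is a cut, any cut of $y$ will do.

(b) Consider a mark of $uywy'z$. If it is outside $w$, use $\lambda\sub w$. If it is in $w''$, then $uy\lambda y'$ is a subword of the part to its left, and $y'z$ of the part to its right. As in (a), we obtain a mark of $uy\lambda y'z$ in $y'$. If it is in $w'$, we symmetrically obtain a mark in $y$.\qed
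\end{proof}

\paragraph{Blocks.}
We use a nested form of the arch factorization of H\'ebrard \cite{Hebrard91}. A \emph{$j$-block} is a word over $\Delta$ with at most $j$ distinct letters. For $j\geq1$, a $j$-block has a unique factorization
\[
z=z_1a_1\cdots z_ma_m\,z_{m+1},\qquad m\geq0,
\]
in which each $z_ia_i$ is the shortest prefix of the remaining word with $j$ distinct letters, and $z_{m+1}$ has fewer than $j$ distinct letters. The factors $z_ia_i$ are the \emph{arches} of $z$. Each of them contains all letters of $z$, and all the $z_i$ are $(j-1)$-blocks.

Every word $v$ is a $\kappa$-block. Factorizing repeatedly, we obtain for each $j$ a decomposition of $v$ into $j$-blocks separated by single letters. We call these \emph{the} $j$-blocks of $v$. The decomposition can be maintained as letters are appended. A new letter $a$ extends the last $j$-block, unless for some $j'\geq j$ the last $j'$-block has $j'$ distinct letters and does not contain $a$. In that case $a$ becomes a separator, followed by a new empty $j$-block.

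\paragraph{Rounding.}
For non-empty $B\subseteq\Delta$, let $\lambda_B$ consist of $4P+1$ copies of a fixed word that lists $B$. We define the \emph{rounding} $\nu_j(z)$ of a $j$-block $z$ with set of letters $B$. Let $\nu_0(\varepsilon)=\varepsilon$. For $j\geq1$, call $y_i=\nu_{j-1}(z_i)\,a_i$ the \emph{type} of the $i$th arch, and put
\[
\nu_j(z)=\begin{cases}
y_1\cdots y_m\ \nu_{j-1}(z_{m+1}) & \text{if } m\leq c_j+1,\\
y_1\ \lambda_B\ y_m\ \nu_{j-1}(z_{m+1}) & \text{otherwise.}
\end{cases}
\]
The following properties hold by induction on $j$.
\begin{itemize}
\item The word $\nu_j(z)$ is a concatenation of at most $s_j$ \emph{pieces}, each of which is a single letter or some $\lambda_{B'}$. Hence arches of $j$-blocks have at most $c_j$ different types.
\item We recover $z$ from $\nu_j(z)$ by replacing each piece $\lambda_{B'}$ by a suitable word over $B'$.
\item The words $z$ and $\nu_j(z)$ have the same letters, and each of these occurs in $\nu_j(z)$ as a single-letter piece.
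\end{itemize}
Let $v^{[j]}$ be the result of rounding each $j$-block of $v$. In particular, $v^{[0]}=v$ and $v^{[\kappa]}=\nu_\kappa(v)$.

\paragraph{The games.}
In the game $\mathcal G_j$, Contributor repeatedly chooses a command, and Opponent chooses an action in it. A finite history $v$ is \emph{won} if, for some tag $t=(b,X,H)$, it lies in $H$ and $v^{[j]}$ is $t$-good. Opponent wins a play if it has a won prefix. He also wins if, for some tag $t=(b,X,H)$, the play lies in $H$, almost all its letters lie in $X$, and $v^{[j]}$ is $t$-good for almost all prefixes $v$.

By determinacy, Opponent wins $\mathcal G_0$ iff no program honors $F$.

\begin{lemma}\label{lem:step}
Let $1\leq j\leq\kappa$. If Opponent wins $\mathcal G_{j-1}$, then he wins $\mathcal G_j$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a winning strategy in $\mathcal G_{j-1}$. Besides the real history $v$, Opponent keeps a virtual history $\hat v$ that is consistent with $\sigma$. Both start empty. He answers each command as $\sigma$ does after $\hat v$, and appends the answer to both histories. The construction stops as soon as $\hat v$ is won in $\mathcal G_{j-1}$.

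Suppose that it has not stopped, and that the new letter completes an arch of the last $j$-block of $v$. Suppose also that no earlier arch of this block has the same type $y$. Then Opponent makes a \emph{jump}. Call an extension of $\hat v$ \emph{admissible} if
\begin{itemize}
\item it is consistent with $\sigma$ and has no prefix that is won in $\mathcal G_{j-1}$, and
\item it is $\hat v$ itself, or it appends to the last $j$-block of $\hat v$ some complete arches, the last of which has type $y$.
\end{itemize}
Opponent replaces $\hat v$ by an admissible extension $\hat v'$ for which $(\hat v')^{[j-1]}$ is $\btr$-maximal. One exists, since there are finitely many equivalence classes.

A jump appends only letters that already occur in the last $j$-block. So it does not change the set of letters of the last $j'$-block for any $j'\geq j$. It ends at the end of an arch, with the last transition of $y$. Consequently $v$ and $\hat v$ always lead to the same state of $\mathcal M$. They also have the same decomposition into $j$-blocks and arches, apart from the inserted arches.

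We claim that, at all times,
\begin{equation}\label{eq:inv}
v^{[j]}\btr\hat v^{[j-1]} .
\end{equation}
We argue from left to right over the $j$-blocks. Separators are the same on both sides. Consider a $j$-block $z$ of $v$, with set of letters $B$ and arch types $y_1,\ldots,y_m$, and let $r=\nu_{j-1}(z_{m+1})$. Let $u$ and $\hat u$ be the parts of $v^{[j]}$ and $\hat v^{[j-1]}$ before this block, and assume $u\btr\hat u$. The virtual block contributes to $\hat v^{[j-1]}$ a word
\[
\zeta=y_1w_1\,y_2w_2\cdots y_mw_m\,r,\qquad w_i\in\{\varepsilon\}\cup B^*y_i .
\]
It suffices to show that $\hat u\,\nu_j(z)\btr\hat u\,\zeta$. If $m\leq c_j+1$, this follows by applying Lemma~\ref{lem:marks}(a) to each non-empty $w_i$.

Otherwise there are $i<i'<m$ with $y_i=y_{i'}$, where $i$ is the first arch of that type. Put
\[
\eta=\hat u\,y_1w_1\cdots y_iw_i,\qquad \theta=y_{i+1}w_{i+1}\cdots y_{i'-1}w_{i'-1}\,y_{i'} .
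\]
Both words end with $y_i$, so $\eta\btr\eta\theta$ by Lemma~\ref{lem:marks}(a). Since $i'<m$, the construction did not stop at the end of arch $i'$. So the virtual history at that moment was admissible for the jump after arch $i$. By maximality, $\eta\theta\btr\eta$. Hence all words $\eta\theta^n$ are equivalent, and we may repeat $\theta$ in $\hat u\zeta$ without changing its class. The word $\theta$ contains every letter of $B$. With enough repetitions we obtain a word $\hat u\,y_1\,w\,y_m\,r$ in which $w$ satisfies the hypothesis of Lemma~\ref{lem:marks}(b) for $\lambda=\lambda_B$. That lemma gives $\hat u\,y_1\lambda_By_m\,r\btr\hat u\,\zeta$, which proves \eqref{eq:inv}.

If the construction stops, then $v$ is won in $\mathcal G_j$, by \eqref{eq:inv} and because $v$ and $\hat v$ lead to the same state. Otherwise the virtual play has no won prefix, so it satisfies the second winning condition for some tag $t=(b,X,H)$. Each $j$-block receives finitely many jumps, and they insert only transitions that occur in the real block. So the real and virtual plays use the same transitions infinitely often. Thus the real play lies in $H$, and almost all its letters lie in $X$. By \eqref{eq:inv}, $v^{[j]}$ is $t$-good for almost all its prefixes $v$.\qed
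\end{proof}

\begin{lemma}\label{lem:last}
If $\nu_\kappa(v)$ is $t$-good for $F$, then $v$ is $t$-good for $F{\restriction}N$.
\end{lemma}

\begin{proof}
Let $t=(b,X,H)$, and take a mark $\nu_\kappa(v)=v'bv''$. Viewing $X$ as an atom, we have $v'tv''\in\sem{pX}$ for some $p\in F$. Fix a matching of this word with the at most $P$ atoms of $pX$. Any $2P$ consecutive copies of the list of a set $B$ contain two adjacent copies that lie within one atom. That atom matches at least two letters, so it is a set, and it contains all labels of $B$.

We assign an occurrence of an atom to $t$ and to each unmarked piece. The tag and the single-letter pieces get the atoms that match them. A piece $\lambda_B$ that does not contain the mark gets a set atom that matches one of its copies, as above.

Suppose that the mark lies inside a piece $\lambda_B$, in a factor $y_1\lambda_By_m$. At least $2P$ complete copies lie on one side of it, say the left. They give a set atom $A$ that contains all labels of $B$. Move the mark to a single-letter piece of $y_m$ with label $b$, or to the end of $\lambda_B$ if $b=\varepsilon$. Assign $A$ to $\lambda_B$ and to all pieces of $y_m$ before the new mark. The tag and all other unmarked pieces keep their atoms. If the $2P$ copies lie on the right, move the mark into $y_1$ symmetrically.

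The assignment now respects the order of the atoms, and it uses each letter atom at most once. Replace each piece $\lambda_B$ by the word over $B$ that it stands for. The assigned atom still matches it. So $v$, with the marked $b$ replaced by $t$, lies in $\sem{p'}X^*$, where $p'\sub p$ consists of the atoms of $p$ that were assigned. We have $|p'|\leq s_\kappa+1=N$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:short}]
Suppose that no program honors $F$. Then Opponent wins $\mathcal G_0$. By Lemma~\ref{lem:step}, he wins $\mathcal G_\kappa$. By Lemma~\ref{lem:last}, his strategy forces every program to have a trace that meets a demand in $\sem{F{\restriction}N}$. So no program honors $F{\restriction}N$.\qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:undec}}

\begin{proof}[of Theorem~\ref{th:undec}]
The following problem is undecidable \cite{PR90}. Given an $\omega$-regular language $W\subseteq(I_1\times O_1\times I_2\times O_2)^\omega$, are there finite-state functions $f_i\colon I_i^+\to O_i$, for $i=1,2$, such that every pair of input sequences, together with the resulting outputs, forms a word of $W$?

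(a) The register can hold a dummy initial value, two values $\mathit{ack}_1,\mathit{ack}_2$, and the \emph{messages} $(i,x,o)$ with $i\in\{1,2\}$, $x\in I_i$, and $o\in O_i$. Local patterns forbid every deviation from the following formats. The leader repeats: read, write $\mathit{ack}_1$, read, write $\mathit{ack}_2$. A contributor first inputs a role from $\{1,\ldots,k\}$. In role $i\in\{1,2\}$ it then repeats: input some $x\in I_i$, write $(i,x,o)$ for an $o$ of its choice, read.

The main pattern has three conditions.
\begin{itemize}
\item Every role is taken by some contributor.
\item Every contributor either has a role $i\in\{1,2\}$, runs forever, and always reads $\mathit{ack}_i$, or stops just after receiving another role.
\item The leader runs forever and alternately reads messages of roles $1$ and $2$, and these messages spell a word outside $W$.
\end{itemize}
This pattern is local. In a matching run with $k$ contributors, each role is taken exactly once.

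Suppose that $f_1,f_2$ exist. Let the programs follow the formats, with role $i$ choosing its outputs by $f_i$. Suppose that a run matches the main pattern. Contributor $i$ alternates writes with reads of $\mathit{ack}_i$, so each of these reads needs a new write of $\mathit{ack}_i$. Hence its $(n+1)$th message is written after the $n$th read by the leader of a message of role $i$. The leader writes between any two such reads, so they see different writes. It follows that the $n$th read returns the $n$th message. So the leader sees a word of $W$, a contradiction.

Conversely, take a correct pair of finite-state programs. Give each role to one contributor, and stop those with roles other than $1$ and $2$. For $i=1,2$ in turn, schedule the input and the write of contributor $i$, then the read and the write of the leader, and then the read of contributor $i$. Repeat this forever. The programs must follow the formats, and each contributor always reads its own acknowledgment. So the outputs in role $i$ are given by a finite-state function $f_i$ of the inputs in role $i$. All input sequences are possible, and the main pattern is never matched. Hence $f_1,f_2$ solve the problem for $W$.

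(b) Take the instance for $k=2$, and add to the main pattern the global condition that each role is input exactly once. This pattern can only be matched by runs with two contributors. Programs that follow the formats avoid the other patterns for any number of contributors. So the argument of (a) applies unchanged.\qed
\end{proof}

\end{document}
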